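\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title[Efficiency versus normality for fOU processes]{Efficiency versus normality: the best Berry-Ess\'een bound for the drift of fractional Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fractional Ornstein-Uhlenbeck process with any Hurst index $H\in(0,1)$, observed on $[0,T]$, we determine how close to Gaussian an estimator of the drift can be, as a function of its variance. At the efficient variance the best Kolmogorov distance is of order $T^{-1/2}$, with an explicit constant. At every larger variance it is exponentially small. The change occurs when the relative loss of efficiency is of order $T^{-1/3}$, where the best rate passes through the values $T^{-2/3},T^{-1},T^{-4/3},\dots$. We use an exponentially accurate reduction to a single inverse Gaussian observation.
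\end{abstract}
\maketitle

\section{Introduction}
Consider the fractional Ornstein-Uhlenbeck (fOU) process
\begin{equation}\label{fOU}
\dif X_t=-\theta X_t\,\dif t+\dif B^H_t,\qquad X_0=0,\qquad 0\le t\le T,
\end{equation}
where $B^H$ is a fractional Brownian motion with known Hurst index $H\in(0,1)$ and $\theta>0$ is unknown. We write $P_\theta$ for the law of $X$.

The maximum likelihood estimator of $\theta$ is asymptotically normal with variance $2\theta/T$ for every $H$ \cite{KL,BK}. The least squares estimator $\hat\theta_T=-\int_0^TX_t\dif X_t/\int_0^TX_t^2\dif t$ of \cite{HN,HNZ}, defined with a Skorohod integral, is asymptotically normal with variance $\sigma_H^2\theta/T$ for $H<\frac34$. By the reflection formula, the constant found in those papers is
\begin{equation}\label{sigma}
\sigma_H^2=(4H-1)\Big(1-\frac1{\cos2\pi H}\Big),\qquad \sigma^2_{1/4}=\frac2\pi .
\end{equation}

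Chen, Kuang and Li \cite{CKL} proved a Berry-Ess\'een bound for $\hat\theta_T$ when $H\in[\frac12,\frac34]$. It is of order $T^{-1/2}$ for $H<\frac58$ and weaker beyond. They drew attention to two gaps. A lower bound was available only for $H=\frac12$ \cite{KP}. More seriously, for $H\neq\frac12$ the Skorohod integral cannot be evaluated without knowing $\theta$, so $\hat\theta_T$ is not a statistic. They call this the question of measurability.

Bounds are now known for $H<\frac12$ \cite{CK}, for more general Gaussian noises \cite{SV,CZ}, and for moment estimators based on discrete observations \cite{EV,DEKN,EC}. An Edgeworth expansion of $\hat\theta_T$ is given in \cite{TY}. Each of these results concerns an estimator chosen in advance, and as far as we know none gives a rate faster than $T^{-1/2}$.

We ask instead for the best Berry-Ess\'een bound that \emph{any} genuine estimator can satisfy. Fix $0<a<b<\infty$. For $\kappa>0$ put
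\begin{equation}\label{RT}
R_T(\kappa)=\inf_{\tilde\theta}\ \sup_{\theta\in[a,b]}\ \sup_{z\in\R}\Big|P_\theta\Big(\sqrt{\frac{T}{\kappa\theta}}\,(\tilde\theta-\theta)\le z\Big)-\Phi(z)\Big|,
\end{equation}
where $\Phi$ is the standard normal distribution function and $\tilde\theta$ ranges over all measurable functions of $(X_t)_{t\le T}$. The value $\kappa=2$ means efficiency, and $\kappa=\sigma_H^2$ is the normalization of \cite{CKL}.

\begin{thm}\label{thm1}
Let $H\in(0,1)$ and $T\to\infty$.
\begin{enumerate}
\item[(i)] If $\kappa<2$, then $R_T(\kappa)\to\sup_z|\Phi(z)-\Phi(z\sqrt{\kappa/2})|>0$.
\item[(ii)] $R_T(2)\sim w/\sqrt{\pi aT}$, where $w=0.278\ldots$ solves $we^{w+1}=1$.
\item[(iii)] If $\kappa>2$, there are $c,C>0$ such that $e^{-CT}\le R_T(\kappa)\le e^{-cT}$ for large $T$.
\end{enumerate}
\end{thm}

Our main result describes the passage from (ii) to (iii). For $\tau>0$ define a linear functional $\Lambda_\tau$ on real polynomials by
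\begin{equation}\label{Lam}
\sum_{j\ge0}\Lambda_\tau(y^j)\frac{u^j}{j!}=\exp\Big(\frac{u^2}2-\frac{u^3}{6\sqrt\tau}\Big),
\end{equation}
and let $\tau_k=\inf\{\tau>0:\Lambda_\tau(p^2)\ge0\text{ whenever }\deg p\le k\}$. We shall see that
\[
\tau_1=0<\tau_2=\tfrac12<\tau_3=1+\tfrac{\sqrt7}2<\tau_4<\cdots,\qquad \tau_k\to\infty .
\]

\begin{thm}\label{thm2}
Let $H\in(0,1)$ and $\kappa=2(1+\eps)$, where $0\le\eps=\eps_T\to0$ as $T\to\infty$.
\begin{enumerate}
\item[(i)] If $\eps^3T\to0$, then $R_T(\kappa)\asymp(\sqrt T+\eps T)^{-1}$.
\item[(ii)] If $a\eps^3T/18\to\tau\in(\tau_{k-1},\tau_k)$ for some $k\ge2$, then $R_T(\kappa)\asymp T^{-k/3}$.
\item[(iii)] If $\eps^3T\to\infty$, then
\[
\log R_T(\kappa)\sim-\frac{\pi^2a}{1728}\,\eps^3T\log\frac1\eps .
\]
\end{enumerate}
\end{thm}

None of the rates, thresholds or displayed constants depends on $H$. In particular, the slower rates known for particular estimators at large $H$ are not imposed by the model.

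The two theorems also answer the question of measurability. With $y=4H-1$, formula \eqref{sigma} reads $\sigma_H^2=y+y/\sin(\pi y/2)$. Both terms are smaller than $1$ if $|y|<1$, and both are larger than $1$ if $1<y<2$. Theorem \ref{thm1} therefore gives the following.

\begin{cor}
If $H\in(\frac12,\frac34)$, there is a genuine estimator with the same limit law as $\hat\theta_T$ whose Berry-Ess\'een error is at most $e^{-cT}$, uniformly on $[a,b]$. If $H<\frac12$, no genuine estimator has the limit law of $\hat\theta_T$ uniformly on any interval.
\end{cor}

The proofs have two steps. First, up to an exponentially small error, the trajectory is worth one first passage time of a Brownian motion with drift $\theta$. Second, in this reduced model an exactly Gaussian estimator is obtained by adding a noise with an explicit \emph{signed} density. The size of $R_T$ is governed by the number of moments of this density that a probability measure can reproduce. This number is at most about $\eps^3T$, and the thresholds $\tau_k$ mark its jumps.

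Several ingredients come from earlier work. The likelihood is that of Kleptsyna and Le Breton \cite{KL}. Using the observed information as a clock is the idea behind Novikov's sequential estimator; see \cite[Chapter 17]{LS}, and \cite{PR} for the fOU process. That estimator is exactly normal, but it needs an unbounded observation time. Theorem \ref{thm1}(i) is a form of the classical efficiency bound, and the Neyman-Pearson comparison used for Theorem \ref{thm1}(ii) is standard in second order theory \cite{Pf}. Truncating a signed kernel to turn one experiment into another, as we do for Theorem \ref{thm1}(iii), is the method of Lou, Bresler and Pananjady \cite{LBP}, who treat Laplace, Erlang and uniform location models. We know of no earlier analogue of Theorem \ref{thm2}, even for $H=\frac12$.

Our estimators use the continuous record and the value of $H$. The lower bounds apply a fortiori to discrete observations. At a threshold $\tau=\tau_k$, $k\ge2$, our proofs give only $cT^{-(k+1)/3}\le R_T\le CT^{-k/3}$. Theorems \ref{thm1} and \ref{thm2} are proved in Sections \ref{sec3} and \ref{sec4}.

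\section{Preliminary}\label{sec2}
Throughout, $Z$ is a standard normal variable and $\phi$ is its density. The positive constants $c,C$ may change from line to line. They do not depend on $T$, on $\theta\in[a,b]$, or on the level $\ell$ introduced below.

\subsection{The likelihood}
The noise enters our arguments only through the following lemma. Its first part is known \cite{KL,BK}; we include a proof covering all $H$.

\begin{lem}\label{lik}
There are continuous processes $Y$ and $S$, starting at $0$, adapted to the filtration $(\mathcal F_t)$ of $X$ and not depending on $\theta$, such that
\[
\frac{\dif P_\theta}{\dif P_0}\Big|_{\mathcal F_t}=\exp\Big(\theta Y_t-\frac{\theta^2}2S_t\Big)
\]
and $Y-\theta S$ is a $P_\theta$-local martingale with bracket $S$. Moreover, uniformly for $T\ge1$ and $\theta$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{tailY}
\E_\theta\exp\big(c|Y_T-T/2|\big)\le C .
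\end{equation}
\end{lem}

\begin{proof}
Put $h=H-\frac12$. Under $P_0$ we have $X_t=\int_0^tK(t,s)\dif\beta_s$, where $\beta$ is a Brownian motion generating $(\mathcal F_t)$. The operator $\mathcal K$ with kernel $K$ is a composition of fractional integrals and multiplications by powers \cite{DU}. Let $\mathcal C$ be the Volterra operator with kernel $\cosh(h\log(t/s))$, which is Hilbert-Schmidt on $L^2[0,T]$. For $j=0,1,\dots$,
\[
\mathcal K\,t^j=c_H\frac{\Gamma(j+1-h)}{j!\,(j+1+h)}\,t^{j+1+h},\qquad
\mathcal C\,t^j=\frac{j+1}{(j+1)^2-h^2}\,t^{j+1}.
\]
Hence $\mathcal K\mathcal Cf=\int_0^\cdot\mathcal Kf$ for polynomials $f$, and so for all $f\in L^2$. Define
\[
q_t=\int_0^t\cosh\big(h\log\tfrac ts\big)\dif\beta_s,\quad
\bar q_t=\int_0^t\sinh\big(h\log\tfrac ts\big)\dif\beta_s,\quad
Y_t=-\int_0^tq\,\dif\beta,\quad S_t=\int_0^tq_s^2\,\dif s .
\]
The stochastic Fubini theorem gives $\int_0^tX_s\dif s=\mathcal Kq(t)$. Thus $X_t+\theta\int_0^tX_s\dif s=\int_0^tK(t,s)\dif W_s$ with $W=\beta+\theta\int_0^\cdot q_s\dif s$. The process $q$ is Gaussian with $\E_0q_t^2\le Ct$, so Novikov's condition holds on short intervals. Girsanov's theorem proves the first part, and $W$ is a $P_\theta$-Brownian motion.

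We have $\dif q=\frac ht\bar q\,\dif t+\dif\beta$ and $\dif\bar q=\frac htq\,\dif t$, so It\^o's formula gives
\[
Y_T-T/2=(\bar q_T^2-q_T^2)/2 .
\]
Substituting $\dif\beta=\dif W-\theta q\,\dif t$ in the definition of $q$ gives a linear Volterra equation. By Picard iteration, $(q,\bar q)$ is centered Gaussian under $P_\theta$, and its variances at $t=1$ are bounded on compact sets of $\theta$. It remains to bound the variances at time $T$.

Let $(\psi,\bar\psi)$ solve $\psi'=\theta\psi-\frac ht\bar\psi$, $\bar\psi'=-\frac ht\psi$ on $[1,T]$, with a unit vector as terminal value. Then $\dif(\psi q+\bar\psi\bar q)=\psi\,\dif W$, and
\[
(\psi^2+\bar\psi^2)'=2\theta\psi^2-\frac{4h}t\psi\bar\psi\ge\theta\psi^2-\frac{4h^2}{\theta t^2}\bar\psi^2 .
\]
By Gronwall's lemma, $\psi(1)^2+\bar\psi(1)^2+\theta\int_1^T\psi^2\le e^{4h^2/\theta}$. So $\psi(T)q_T+\bar\psi(T)\bar q_T$ has bounded variance, and \eqref{tailY} follows.
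\end{proof}

\subsection{Reduction to one observation}
For $n>0$ consider the reciprocal inverse Gaussian density
\[
f_n(x)=\frac1{\sqrt{2\pi x}}\exp\Big(-\frac{(x-n)^2}{2x}\Big),\qquad x>0 .
\]
Its Laplace transform is
\begin{equation}\label{mgf}
\int e^{sx}f_n(x)\dif x=(1-2s)^{-1/2}\exp\big(n(1-\sqrt{1-2s})\big),\qquad \Re s<\tfrac12 .
\end{equation}
Since $(x-n)^2/x=x-2n+n^2/x$, for each $\delta>0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{tailf}
\int_{|x/n-1|>\delta}e^{c(x+n^2/x)}f_n(x)\dif x\le e^{-cn}.
\end{equation}
For the same reason,
\begin{equation}\label{cplx}
|f_n(x+iy)|\le f_n(x)\exp\big(n^2y^2/(2x^3)\big),\qquad x>0,\ y\in\R .
\end{equation}
Suppose that one observes $x$ with density $f_n$, and write $P_n$ for probabilities in this model. Define
\[
r_\ell(\rho)=\inf_\eta\ \sup_{n\in[a\ell,b\ell]}\ \sup_z\big|P_n(\eta\le n+z\sqrt{\rho n})-\Phi(z)\big| ,
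\]
where $\eta$ ranges over all randomized functions of $x$.

\begin{lem}\label{red}
Let $T\ge1$, $0<m<T/2$ and $\ell_\pm=T/2\pm m$. For all $\kappa>0$,
\[
r_{\ell_+}(\kappa\ell_+/T)-Ce^{-cm}\le R_T(\kappa)\le r_{\ell_-}(\kappa\ell_-/T)+Ce^{-cm}.
\]
\end{lem}

\begin{proof}
After time $T$, continue the experiment by observing an independent Brownian motion with drift $\theta$. Extend $Y$ by its increments and $S$ by the elapsed time. The likelihood keeps its form, and $S_\infty=\infty$. By the Dambis-Dubins-Schwarz theorem, $Y_t=\theta S_t+B(S_t)$ for a $P_\theta$-Brownian motion $B$.

Let $t_\ell=\inf\{t:Y_t=\ell\}$. Then $S_{t_\ell}$ is the first passage time of $\theta s+B(s)$ at level $\ell$. Hence $x=\ell^2/S_{t_\ell}$ has density $f_n$ with $n=\ell\theta$. On $\mathcal F_{t_\ell}$ we have
\[
\dif P_\theta/\dif P_a=\exp\big((\theta-a)\ell-(\theta^2-a^2)S_{t_\ell}/2\big),
\]
so $x$ is sufficient for $\mathcal F_{t_\ell}$. Note also that $\tilde\theta$ has law $N(\theta,\kappa\theta/T)$ exactly when $\ell\tilde\theta$ has law $N(n,\rho n)$ with $\rho=\kappa\ell/T$.

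Take $\ell=\ell_+$. A Brownian motion with drift $\theta$ ever falls $m/2$ below its starting point with probability $e^{-\theta m}$. By \eqref{tailY},
\[
P_\theta(t_\ell\le T)\le P_\theta(Y_T>\ell-m/2)+e^{-\theta m}\le Ce^{-cm}.
\]
For any estimator $\tilde\theta$, the variable $\ell\tilde\theta\1_{\{t_\ell>T\}}$ is $\mathcal F_{t_\ell}$-measurable. Its conditional law given $x$ is therefore free of $\theta$ and defines a randomized function of $x$. This proves the lower bound.

Take $\ell=\ell_-$. Now $P_\theta(t_\ell>T)\le P_\theta(Y_T<\ell)\le Ce^{-cm}$. The conditional distribution function of $S_{t_{\ell/2}}$ given $x$ is continuous and free of $\theta$. Evaluating it at $S_{t_{\ell/2}}$ gives a uniform variable independent of $x$. So every randomized $\eta$ can be realized as a function of $(S_{t_{\ell/2}},S_{t_\ell})$. The statistic $\tilde\theta=\ell^{-1}\eta\1_{\{t_\ell\le T\}}$ proves the upper bound.
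\end{proof}

\subsection{A signed kernel}
In the reduced model we write $\rho=1+\eps$. For $\eps\ge0$ define
\[
\Psi(u)=\frac{\eps u^2}2-\frac{\rho u^3}2-\frac{\rho^2u^4}8,\qquad
M_x(u)=\Big(1-u-\frac{\rho u^2}2\Big)e^{x\Psi(u)} .
\]
For real $u$ and $t$,
\begin{equation}\label{RePsi}
\Re\Psi(u+it)=\Psi(u)-\Psi''(u)t^2/2-\rho^2t^4/8 .
\end{equation}
Hence the real function
\begin{equation}\label{gx}
g_x(\xi)=\frac1{2\pi i}\int_{u+i\R}M_x(\zeta)e^{-\zeta\xi}\dif\zeta
\end{equation}
does not depend on $u$, decays faster than any exponential, and satisfies $\int e^{u\xi}g_x(\xi)\dif\xi=M_x(u)$. In particular $\int g_x=1$. Integration by parts in \eqref{gx} with $u=0$ gives, for bounded $\eps$,
\begin{equation}\label{crude}
\int(1+|\xi|^j)|g_x(\xi)|\dif\xi\le C_j(x+1/x)^{C_j}.
\end{equation}

\begin{lem}\label{signed}
The function $y\mapsto\int f_n(x)g_x(y-x)\dif x$ is the density of $N(n,\rho n)$.
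\end{lem}

\begin{proof}
Let $u$ be imaginary, $v=u+\rho u^2/2$ and $s=u+\Psi(u)$. Then $\Re s\le0$, $1-2s=(1-v)^2$ and $\Re(1-v)>0$. By \eqref{mgf}, $\int f_n(x)e^{ux}M_x(u)\dif x=e^{nv}$. Fubini's theorem applies by \eqref{crude}.
\end{proof}

\subsection{Weighted polynomials}
For Theorem \ref{thm2}(iii) we need some standard facts on equilibrium measures; see \cite[Sections I.1, III.2, IV.1 and IV.3]{ST}.

\begin{thm}[\cite{ST}]\label{pot}
Let $V$ be convex on $\R$ with $V(v)\ge|v|-C$, and let $V'$ be bounded and H\"older continuous. For each $\lambda>0$ there are a measure $\mu_\lambda$ of mass $\lambda$, with bounded density and with support an interval $[v_-,v_+]$, and a constant $c_\lambda$, such that
\[
U_\lambda(v)=2\int\log|v-v'|\,\mu_\lambda(\dif v')-V(v)-c_\lambda
\]
vanishes on $[v_-,v_+]$ and is nonpositive on $\R$. Writing $v_\pm=m\pm d$, one has
\begin{equation}\label{MRS}
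\int_0^\pi V'(m+d\cos t)\dif t=0,\qquad \frac d{2\pi}\int_0^\pi V'(m+d\cos t)\cos t\,\dif t=\lambda .
\end{equation}
If $N>0$ and $p$ is a polynomial of degree at most $2\lambda N$, then
\begin{equation}\label{BW}
|p(v)|e^{-NV(v)}\le e^{NU_\lambda(v)}\max_{[v_-,v_+]}|p|e^{-NV},\qquad v\in\R .
\end{equation}
\end{thm}

Outside $[v_-,v_+]$ the function $U_\lambda$ is strictly concave, hence strictly negative. Also $U_\lambda(v)\le-|v|/2$ for large $|v|$.

\section{Proof of Theorem \ref{thm1}}\label{sec3}
We first treat the reduced model.

\begin{lem}\label{eff}
Let $\ell\to\infty$. If $\rho\to\rho_0\in(0,1)$, then $r_\ell(\rho)\to\sup_z|\Phi(z)-\Phi(z\sqrt{\rho_0})|$. If $\rho=1+O(\ell^{-1/2})$, then $r_\ell(\rho)=O(\ell^{-1/2})$. If $\rho=1+o(\ell^{-1/2})$, then $r_\ell(\rho)\sim w/\sqrt{2\pi a\ell}$.
\end{lem}

\begin{proof}
The distribution function of $f_n$ is $\Phi((x-n)/\sqrt x)-e^{2n}\Phi(-(x+n)/\sqrt x)$. Expand it for $|z|\le\log n$, and use monotonicity for the other $z$. Uniformly in $z$,
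\begin{equation}\label{edge}
P_n(x\le n+z\sqrt n)=\Phi(z)-\frac{(z^2+1)\phi(z)}{2\sqrt n}+o(n^{-1/2}).
\end{equation}
The choice $\eta=x$ gives the second assertion and the upper bound in the first.

For $n'>n$, the ratio $f_n/f_{n'}$ is decreasing in $x$. Take $n=a\ell$ and $n'=n+2z\sqrt{\rho n}$ with $z>0$. By \eqref{edge}, the total variation distance between $P_n$ and $P_{n'}$ tends to $2\Phi(z\sqrt{\rho_0})-1$. If $\eta$ has maximal error $r$, the two probabilities of $\{\eta\le(n+n')/2\}$ differ by at least $2\Phi(z)-1-2r-o(1)$. This proves the first assertion.

Now let $\rho=1+o(\ell^{-1/2})$ and $\eta_*=x-w-\frac12$. By \eqref{edge},
\[
P_n(\eta_*\le n+z\sqrt{\rho n})-\Phi(z)=\frac{(2w-z^2)\phi(z)}{2\sqrt n}+o(n^{-1/2}).
\]
The main term has maximum $e_n=w/\sqrt{2\pi n}$, at $z=0$. Its minimum is attained at $z_0=\sqrt{2w+2}$ and equals $-e_n$, because $e^{-w-1}=w$. This gives the upper bound.

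For the lower bound take $n=a\ell$ and $n'=n+z_0\sqrt{\rho n}$, and let $\eta$ be arbitrary. If $P_{n'}(\eta\le n')\ge P_{n'}(\eta_*\le n')$, then $\eta$ has error at least $(1-o(1))e_n$ at the parameter $n'$. Otherwise the Neyman-Pearson lemma gives
\[
P_n(\eta\le n')\le P_n(\eta_*\le n')=\Phi(z_0)-(1+o(1))e_n .\qedhere
\]
\end{proof}

\begin{lem}\label{expo}
For fixed $\rho>1$, $r_\ell(\rho)\le e^{-c\ell}$ for large $\ell$.
\end{lem}

\begin{proof}
Choose $u_1>0$ such that $\Psi''(u)$ and $1-u-\rho u^2/2$ are positive on $[-u_1,u_1]$. Put $J_x=[x\Psi'(-u_1),x\Psi'(u_1)]$. Let $\xi=x\Psi'(u)$ with $|u|\le u_1$, and substitute $\zeta=u+it/\sqrt x$ in \eqref{gx}. By \eqref{RePsi} and dominated convergence, uniformly in $u$ as $x\to\infty$,
\[
g_x(\xi)\sim\frac{1-u-\rho u^2/2}{\sqrt{2\pi x\Psi''(u)}}\,e^{x\Psi(u)-u\xi}.
\]
Thus $g_x>0$ on $J_x$ for large $x$. Also $|g_x(\xi)|\le Ce^{x\Psi(\pm u_1)\mp u_1\xi}$ for all $\xi$. Since $u\Psi'(u)>\Psi(u)$ at $u=\pm u_1$, we get $\int_{\R\setminus J_x}|g_x|\le Ce^{-cx}$.

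If $x\ge a\ell/2$, let $\eta=x+\xi$, where $\xi$ has density proportional to $g_x\1_{J_x}$. Otherwise let $\eta=x$. By Lemma \ref{signed}, \eqref{tailf} and \eqref{crude}, the law of $\eta$ is within $e^{-c\ell}$ of $N(n,\rho n)$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Parts (i) and (ii) follow from Lemma \ref{eff} and Lemma \ref{red} with $m=\log^2T$. The upper bound in (iii) follows from Lemma \ref{expo} and Lemma \ref{red} with $m=\delta T$, where $\delta>0$ satisfies $\kappa(\frac12-\delta)>1$.

For the lower bound in (iii), let $\tilde\theta$ have maximal error $r\le\frac14$, and put $E=\{\tilde\theta>a\}$. Choose $a'\in(0,a)$ with $(a-a')^2/(2\kappa a')\ge2a$. Consider
\[
D(\theta)=\E_0\big[\1_Ee^{\theta Y_T-\theta^2S_T/2}\big]-\Phi\big((\theta-a)\sqrt{T/(\kappa\theta)}\big).
\]
For complex $\theta$ near the positive axis, put $\theta'=\sqrt{\Re\theta^2}$. The modulus of the exponential equals $e^{(\Re\theta-\theta')Y_T}\,\dif P_{\theta'}/\dif P_0$. By \eqref{tailY}, $D$ is holomorphic and bounded by $e^{CT}$ on a fixed thin open rectangle containing $[a',b]$. On $[a,b]$ we have $|D|\le r$. The two-constants theorem gives $|D(a')|\le r^ce^{CT}$.

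On the other hand, for large $T$,
\[
P_{a'}(E)\ge\E_a\big[\1_Ee^{(a'-a)Y_T}\big]\ge e^{-aT}P_a(E\cap\{Y_T\le T\})\ge e^{-aT}/8 .
\]
The Gaussian term in $D(a')$ is at most $e^{-2aT}$. Hence $r\ge e^{-CT}$.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{sec4}
Until the final proof we work in the reduced model. We let $\ell\to\infty$ and $0\le\eps=\rho-1\to0$, and we write $r_\ell=r_\ell(\rho)$. We begin with the thresholds and with the inequality behind all the lower bounds.

\begin{lem}\label{tau}
If $\tau>\tau_k$, then $\Lambda_\tau(p^2)>0$ for every nonzero $p$ of degree at most $k$. The $\tau_k$ are finite and increase strictly to infinity. Moreover $\tau_1=0$, $\tau_2=\frac12$ and $\tau_3=1+\frac{\sqrt7}2$.
\end{lem}

\begin{proof}
As $\tau\to\infty$, $\Lambda_\tau$ tends to the Gaussian expectation, so $\tau_k<\infty$. Suppose that the form $p\mapsto\Lambda_\tau(p^2)$ is nonnegative in degree $\le k$. Its null vectors then form a linear space that does not contain $1$. For $\tau'>\tau$ and $\vartheta=(\tau/\tau')^{1/6}$, \eqref{Lam} gives
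\[
\Lambda_{\tau'}(p^2)=\E\,\Lambda_\tau\big(p(\vartheta y+\sqrt{1-\vartheta^2}\,Z)^2\big).
\]
The span of the translates of a nonzero polynomial contains $1$, so the right side is positive. This proves the first assertion.

The Hankel determinants in degrees $1,2,3$ are $1$, $2-1/\tau$ and $12-24/\tau-9/\tau^2$. This gives the three values.

Next let $\tau=\tau_{k+1}$, and let $p$ be a null vector of degree at most $k$. By the Cauchy-Schwarz inequality, $\Lambda_\tau$ vanishes on $yp^2$, $pp'$ and $pp''$. By \eqref{Lam}, $\Lambda_\tau(yP)=\Lambda_\tau(P'-P''/(2\sqrt\tau))$ for every polynomial $P$. Taking $P=p^2$ shows that $p'$ is null too. Iterating, we find $p=0$. So the form is positive definite in degree $\le k$, and $\tau_{k+1}>\tau_k$ by continuity.

If the $\tau_k$ were bounded, Hamburger's theorem would make \eqref{Lam} the Laplace transform of a probability measure for some $\tau$. But this function is not log-convex.
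\end{proof}

For the lower bounds we fix $n=a\ell$ and use the variables
\[
s=\sqrt n\,(1-n/x),\qquad z=(y-n)/\sqrt n .
\]
Note that
\begin{equation}\label{sz}
\frac nx=1-\frac s{\sqrt n},\qquad \frac nx\cdot\frac{y-x}{\sqrt n}=z-s-\frac{sz}{\sqrt n}.
\end{equation}

\begin{lem}\label{test}
Let $1\le k=o(\ell)$ be an integer. There is a probability mixture $F$ of the densities $f_{n'}$, $n\le n'\le n+\sqrt{kn}$, with the following properties. For a nonnegative function $\Pi(s,z)=\sum_{j\le2k}s^j\varphi_j(z)$, put
\[
\langle\Pi\rangle=\iint F(x)\,g_x(y-x)\,\Pi(s,z)\,\dif y\,\dif x .
\]
\begin{enumerate}
\item[(a)] If the $\varphi_j$ are absolutely continuous with $\varphi_j'\in L^1$, then
\[
\langle\Pi\rangle\ge-r_\ell\,e^{k/2}\sum_j(4\sqrt k)^j\|\varphi_j'\|_{L^1}.
\]
\item[(b)] If $\Pi=\sum_{i,j\le2k}\pi_{ij}z^is^j$ and $L\ge4\sqrt k$, then
\[
\langle\Pi\rangle\ge-2e^{k/2}\big(r_\ell+e^{-L^2/8}\big)\sum_{i,j}|\pi_{ij}|L^{i+j}.
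\]
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le t\le\sqrt k$ put $n_t=(n^2+2tn^{3/2})^{1/2}\le n+t\sqrt n$. A direct computation gives
\[
f_n(x)e^{ts}=e^{(n_t-n)^2/(2n)}f_{n_t}(x),
\]
and the factor in front of $f_{n_t}$ lies in $[1,e^{k/2}]$. Let $\nu$ be the law of a sum of $2k$ independent uniform variables on $[0,1/(2\sqrt k)]$. For $j\le2k$, its $j$th derivative is a measure of total variation at most $(4\sqrt k)^j$. Let $F$ be proportional to $f_n\int e^{ts}\nu(\dif t)$. Integrating by parts in $t$, we obtain
\[
s^jF=\int f_{n'}\,m_j(\dif n'),\qquad \|m_j\|\le e^{k/2}(4\sqrt k)^j ,
\]
where the signed measures $m_j$ are carried by $[n,n+\sqrt{kn}]\subset[a\ell,b\ell]$.

Since $\Pi\ge0$, every randomized $\eta$ satisfies
\[
\sum_j\int\E_{n'}\varphi_j\big((\eta-n)/\sqrt n\big)\,m_j(\dif n')\ge0 .
\]
By Lemma \ref{signed}, $\langle\Pi\rangle$ is the same expression with the law of $\eta$ replaced by $N(n',\rho n')$. This replacement changes each expectation by at most $\|\varphi_j'\|_{L^1}$ times the Kolmogorov distance. This proves (a).

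For (b), apply (a) with $z$ replaced by its projection on $[-L,L]$. The truncated monomial $z^i$ has variation at most $2L^i$. Under $N(n',\rho n')$, the variable $z$ has mean in $[0,\sqrt k]$ and variance at most $2$. So removing the truncation changes $\E z^i$ by at most
\[
\E|z|^i\1_{\{|z|>L\}}\le L^i\,\E e^{L(|z|-L)/2}\le2L^ie^{-L^2/8}.\qedhere
\]
\end{proof}

\subsection{The polynomial rates}
Put $\omega=(\eps+\ell^{-1/3})^{1/2}$. For real $t$, and complex $x$ within distance $\sqrt\ell$ of $[a\ell/2,2b\ell]$, we have
\begin{equation}\label{der}
\big|\partial_t^jM_x(it/\sqrt\ell)\big|\le C_j\,\omega^j(1+|t|)^{3j+2},\qquad j\ge0 .
\end{equation}
Indeed, the exponent is
\[
x\Psi(it/\sqrt\ell)=\frac x\ell\Big(-\frac{\eps t^2}2+\frac{i\rho t^3}{2\sqrt\ell}-\frac{\rho^2t^4}{8\ell}\Big).
\]
Its real part is at most $(C|t|^3-ct^4)/\ell\le C$, and for $j\ge1$ its $j$th derivative is $O(\omega^j(1+|t|)^3)$. The $j$th derivative of the prefactor of $M_x$ is $O(\omega^j(1+|t|)^2)$.

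\begin{lem}\label{up}
If $\eps\ge\ell^{-1/2}$ and $\eps^3\ell\to0$, then $r_\ell\le C/(\eps\ell)$. If $a\eps^3\ell/9\to\tau\in(\tau_{k-1},\infty)$ with $k\ge2$, then $r_\ell\le C\ell^{-k/3}$.
\end{lem}

\begin{proof}
Let $I=[a'\ell,2b\ell]$ with a fixed $a'\in[a/2,a)$. We first prove a general statement. Suppose that for $x\in I$ there are probability measures $\nu_x$, with masses $w_i(x)$ at points $\xi_i$ not depending on $x$, whose moments agree with those of $g_x$ up to order $2k-1$. Suppose also that, for some $\Delta\in[\omega^{2k},1]$,
\begin{equation}\label{wts}
\sum_i|w_i^{(j)}(x)|\,\xi_i^{2k}\le C_j\,\Delta\,\ell^{k-j/2},\qquad j\ge0 .
\end{equation}
We claim that $r_\ell\le C\Delta$.

Let $\eta=x+\xi$, where $\xi$ has law $\nu_x$, and $\nu_x$ is the unit mass at $0$ for $x\notin I$. By Lemma \ref{signed}, the characteristic functions of $\eta$ and of $N(n,\rho n)$ at the point $t/\sqrt\ell$ differ by
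\[
\int f_n(x)e^{itx/\sqrt\ell}D(x,t)\dif x,\qquad D(x,t)=\int e^{it\xi/\sqrt\ell}\nu_x(\dif\xi)-M_x(it/\sqrt\ell).
\]
For $x\in I$, $D$ vanishes to order $2k$ at $t=0$. Taylor's formula in $t$, together with \eqref{wts}, \eqref{der} and Cauchy's estimate in $x$, gives
\[
|\partial_x^jD(x,t)|\le C_j\,\Delta\,\ell^{-j/2}|t|^{2k}(1+|t|)^{6k+2}.
\]
By \eqref{cplx} and Cauchy's formula, $\int_I|f_n^{(j)}|\le C_j\ell^{-j/2}$.

Insert a cutoff $\chi(x/\ell)$, where $\chi$ is smooth, supported in $(a',2b)$ and equal to $1$ near $[a,b]$. For $|t|\ge1$, integrate by parts $8k+4$ times. The part of the integral with the cutoff is then at most $C\Delta\min(|t|,t^{-2})$. For $x\notin I$ we have $|D|\le C(1+x)|t|(1+|t|)^5$. So by \eqref{tailf} the remaining part is at most $|t|(1+|t|)^Ce^{-c\ell}$. Ess\'een's smoothing inequality on $|t|\le1/\Delta\le\ell^{k/3}$ proves the claim.

In the first case take $k=2$. Under $g_x$, the variable $\xi+1$ has mean $0$, second moment $x\eps-\rho-1$ and third moment $-3\rho x+O(1)$, where the $O(1)$ term does not depend on $x$. Let $(c_1,c_2,c_3)=(1,-1,-9)$. Put mass $x\eps^3p_i/c_i^2$ at $-1+c_i/\eps$, and the remaining mass at $-1$. The moment equations take the form
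\[
\sum p_i/c_i=0,\qquad \sum p_i=1+o(1),\qquad \sum p_ic_i=-3+o(1).
\]
Their solution tends to $(28,25,27)/80$. So the three masses are positive and tend to $0$. They are affine in $x$ with slope $O(\eps^3)$. Hence \eqref{wts} holds with $\Delta=1/(\eps\ell)$.

In the second case choose $a'$ with $\tau a'/a>\tau_{k-1}$. The moments of $\xi/\sqrt{\eps\ell}$ under $g_x$ are polynomials in $\theta=x/\ell$. By the formula for $M_x$, they converge coefficientwise to $\theta^{j/2}\Lambda_{\tau\theta/a}(y^j)$. A nonnegative polynomial of degree at most $2k-1$ is a sum of squares of polynomials of degree at most $k-1$. By Lemma \ref{tau} and separation, the limiting moment vectors for $\theta\in[a',2b]$ lie in the interior of the convex hull of the curve $\{(y,\dots,y^{2k-1}):y\in\R\}$.

By compactness they lie in the interior of the convex hull of finitely many points of the curve, with parameters $y_i$. In the interior of this polytope, the representing weights of maximal entropy are smooth functions of the moment vector. Use these weights at the points $\xi_i=y_i\sqrt{\eps\ell}$. Then $w_i^{(j)}=O(\ell^{-j})$, and \eqref{wts} holds with $\Delta=\omega^{2k}\asymp\ell^{-k/3}$.
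\end{proof}

\begin{lem}\label{low}
If $\eps^3\ell\to0$, then $r_\ell\ge c/(\sqrt\ell+\eps\ell)$. If $a\eps^3\ell/9\to\tau\in(0,\tau_k)$, then $r_\ell\ge c\,\ell^{-k/3}$.
\end{lem}

\begin{proof}
Let $n=a\ell$. Suppose that $P=\sum_{j\le2k}P_jy^j\ge0$ is a polynomial, depending on $\ell$, such that for some fixed $\delta\in(0,\frac12]$,
\begin{equation}\label{wit}
\sum_j|P_j|\,\omega^{j+1}\le C,\qquad \int P(\xi/\sqrt n)g_x(\xi)\dif\xi\le-1\quad\text{if }|x/n-1|\le\delta .
\end{equation}
We claim that $r_\ell\ge c/\max_j|P_j|$. For $0<\gamma\le1$ let
\[
\Pi=(n/x)^{2k}P\big((y-x)/\sqrt n\big)\,e^{-\gamma^2z^2/2}.
\]
By \eqref{sz}, Lemma \ref{test}(a) applies and gives $\langle\Pi\rangle\ge-C_\gamma r_\ell\max_j|P_j|$.

Write $e^{-\gamma^2z^2/2}=\E e^{i\gamma Zz}$ and $z=(x-n)/\sqrt n+\xi/\sqrt n$, where $\xi=y-x$. By \eqref{der},
\[
\E\Big|\int P(\xi/\sqrt n)\big(e^{i\gamma Z\xi/\sqrt n}-1\big)g_x(\xi)\dif\xi\Big|\le C\gamma\sum_j|P_j|\,\omega^{j+1}\le C\gamma
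\]
for $|x/n-1|\le\delta$. The other values of $x$ contribute $o(1)$ to $\langle\Pi\rangle$, by \eqref{tailf} and \eqref{crude}. Therefore
\[
\langle\Pi\rangle\le\int_{|x/n-1|\le\delta}F(x)(n/x)^{2k}\big(C\gamma-e^{-\gamma^2(x-n)^2/(2n)}\big)\dif x+o(1).
\]
Under $F$ the variable $(x-n)/\sqrt n$ is tight. So $\langle\Pi\rangle\le-c$ for a small fixed $\gamma$, and the claim follows.

In the first case put $\bar\eps=\eps+\ell^{-1/2}$ and $P(\xi/\sqrt n)=\bar\eps\,\xi^2(\xi+1/\bar\eps)^2/n$. The second, third and fourth moments of $g_x$ are $x\eps-\rho$, $-3x(\rho+\eps)$ and $O(\eps^2\ell^2+\ell)$. So the integral in \eqref{wit} is at most $-5x/n+o(1)$. Further, $(P_2,P_3,P_4)=(1/\bar\eps,2\sqrt n,\bar\eps n)$ and $\omega\asymp\ell^{-1/6}$. Thus \eqref{wit} holds, and $\max_j|P_j|\asymp\bar\eps\ell$.

In the second case choose $p$ of degree at most $k$ with $\Lambda_\tau(p^2)=-2$, and put $P(y)=p(y/\sqrt\eps)^2$. Then $|P_j|\le C\eps^{-j/2}$ and $\omega\asymp\sqrt\eps$. The convergence of moments in the proof of Lemma \ref{up} gives \eqref{wit} for small $\delta$. Hence $r_\ell\ge c\,\eps^k$.
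\end{proof}

\subsection{The super-polynomial rates}
Assume now that $\eps^3\ell\to\infty$. We center $g_x$ at the point where it starts to oscillate. Let $u_0\sim\eps/3$ be the positive zero of $\Psi''$, and put
\[
\alpha=1+\Psi'(u_0)=1+O(\eps^2),\qquad N(x)=-\tfrac12\Psi'''(u_0)u_0^3\,x\sim\frac{\eps^3x}{18}.
\]
With $u=u_0(1-\zeta)$, Taylor's formula at $u_0$ gives
\[
x\big(\Psi(u)-u\Psi'(u_0)\big)=N(x)\big(\Theta(\zeta)-\Theta(1)\big),\qquad \Theta(\zeta)=\zeta^3/3-\eps_1\zeta^4,\quad \eps_1\asymp\eps .
\]
Put $A(\zeta)=1-u-\rho u^2/2=1+O(\eps(1+|\zeta|^2))$. Given a reference value $N_0>0$, we replace $y=x+\xi$ by the variable
\begin{equation}\label{v}
v=u_0(\alpha x-y)/N_0 .
\end{equation}
Under $g_x$, this variable has a signed density $G_N$, where $N=N(x)$, with
\begin{equation}\label{LapG}
\int e^{(\zeta-1)N_0v}G_N(v)\dif v=A(\zeta)e^{N(\Theta(\zeta)-\Theta(1))}.
\end{equation}
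Thus $G_N=e^{-N\Theta(1)}\mathcal G_N$, where for any real $\sigma$
\begin{equation}\label{GN}
\mathcal G_N(v)=\frac{N_0}{2\pi i}\int_{\sigma+i\R}A(\zeta)\,e^{N\Theta(\zeta)-N_0v(\zeta-1)}\dif\zeta .
\end{equation}
The relevant external field is
\[
V(v)=\max_{0\le\sigma\le2}(\sigma v-\sigma^3/3)-v,\qquad V'(v)=\min\big(\sqrt{\max(v,0)},2\big)-1 .
\]
It satisfies the hypotheses of Theorem \ref{pot}.

\begin{lem}\label{airy}
Let $N_0\to\infty$ and $N_0/2\le N\le N_0$.
\begin{enumerate}
\item[(a)] $|\mathcal G_N(v)|\le CN_0\,e^{|v|-N_0V(v)}$ on $\R$. With an extra factor $e^{N_0}$, this also holds for complex $N$ with $N_0/2\le\Re N\le N_0$ and $\Im N=o(\eps N_0)$.
\item[(b)] $\mathcal G_N(v)\ge\exp\big(-N_0V(v)-C(N_0-N)-o(N_0)\big)$, uniformly on compact subsets of $(0,4)$.
\item[(c)] For large $N_0$, $\mathcal G_N(v)\le-e^{-N_0V(v)}$ whenever $N_0^{2/3}v\in[-3,-\frac52]$.
\end{enumerate}
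\end{lem}

\begin{proof}
For $0\le\sigma\le3$ and real $t$ we have
\begin{equation}\label{ReTh}
\Re\Theta(\sigma+it)\le\Theta(\sigma)-\sigma t^2/2-\eps_1t^4,\qquad |\Im\Theta(\sigma+it)|\le C(1+t^4).
\end{equation}
For (a), take $\sigma=\max(V'(v)+1,1/N_0)$ in \eqref{GN}. Then $\sigma\Re N\ge\frac12$ and
\[
\Theta(\sigma)\Re N-N_0v(\sigma-1)\le-N_0V(v)+|v|+C .
\]
If $N$ is complex, the term $|\Im N|\,t^4$ is absorbed by the quartic term in \eqref{ReTh}.

For (b), let $\sigma\in(0,3)$ solve $N\Theta'(\sigma)=N_0v$. As in Lemma \ref{expo},
\[
\mathcal G_N(v)\sim N_0\big(2\pi N\Theta''(\sigma)\big)^{-1/2}e^{N\Theta(\sigma)-N_0v(\sigma-1)}.
\]
Since $\sigma^3/3-v(\sigma-1)\ge-V(v)$ for $0<v<4$, the assertion follows.

For (c), take $\sigma=N^{-1/3}$ and substitute $\zeta=N^{-1/3}\zeta'$. By \eqref{ReTh} and dominated convergence,
\[
\mathcal G_N(v)\,e^{-N_0v}=N_0N^{-1/3}\big(\operatorname{Ai}(N_0N^{-1/3}v)+o(1)\big).
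\]
The argument lies in $[-3.8,-2.5]$, where the Airy function is negative. Finally $V(v)=-v$ for $v\le0$.
\end{proof}

\begin{lem}\label{crit}
Let $\lambda_*=\pi^2/48$. If $\lambda<\lambda_*$, the support of $\mu_\lambda$ is contained in $(0,\pi^2/4)$. If $\lambda>\lambda_*$, it contains a neighborhood of $0$.
\end{lem}

\begin{proof}
For an interval $[0,v_+]$ with $v_+\le4$, the equations \eqref{MRS} read
\[
2\sqrt{v_+}=\pi,\qquad \tfrac43v_+^{3/2}-\tfrac\pi2v_+=2\pi\lambda .
\]
So $[0,\pi^2/4]$ satisfies them with $\lambda=\lambda_*$. Let $d_*$ be its half-length.

An interval satisfying the first equation in \eqref{MRS} contains $1$ in its interior. The function $V'$ is nondecreasing, and strictly increasing near $1$. Hence, of two distinct such intervals, one lies in the interior of the other.

The function $(m,d)\mapsto\frac1{2\pi}\int_0^\pi V(m+d\cos t)\dif t$ is convex, and \eqref{MRS} says that its gradient is $(0,\lambda/d)$. Therefore $(\lambda/d-\lambda_*/d_*)(d-d_*)\ge0$. It follows that $d-d_*$ and $\lambda-\lambda_*$ have the same sign, which proves the lemma.
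\end{proof}

In the next lemma we remove the oscillating part of $g_x$ without changing its first $2k$ moments.

\begin{lem}\label{up3}
Fix $\lambda\in(0,\lambda_*)$ and let $k=\lfloor\lambda N(a\ell)\rfloor$. Then $r_\ell\le(C\eps)^k$ for large $\ell$.
\end{lem}

\begin{proof}
Let $J=[v_-/2,3]$. By Lemma \ref{crit}, $J\subset(0,4)$, and there is $\gamma>0$ with $U_\lambda(v)\le-3\gamma(1+|v|)$ for $v\notin J$. Let $\delta>0$ be a small constant.

\emph{Step 1: a positive density with the same moments.} Let $N(a\ell)\le N_0\le N(3b\ell)$, so that $k\le\lambda N_0$ and $k\asymp N_0$. Let $p_0,\dots,p_{2k}$ be the orthonormal polynomials in $L^2(J,e^{-2N_0V}\dif v)$.

On an interval of length $1/N_0$ the weight varies by a bounded factor. On such an interval, expansion in Legendre polynomials gives $\max p_j^2\le(j+1)^2N_0\int p_j^2$. Hence $|p_j|e^{-N_0V}\le CN_0^{3/2}$ on $J$. By \eqref{BW}, the kernel $Q(v,v')=\sum_jp_j(v)p_j(v')e^{-2N_0V(v')}$ satisfies
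\[
|Q(v,v')|\le CN_0^4\exp\big(N_0\,[V(v)-V(v')-3\gamma(1+|v|)]\big),\qquad v\notin J,\ v'\in J .
\]
Define
\[
D_N(v')=\1_J(v')\int_{\R\setminus J}G_N(v)Q(v,v')\dif v-\1_{\R\setminus J}(v')\,G_N(v').
\]
The kernel $Q$ reproduces polynomials of degree at most $2k$. So the moments of $D_N$ of orders $0,\dots,2k$ vanish.

Let $(1-2\delta)N_0\le N\le N_0$. By Lemma \ref{airy}(a), $|D_N|\le e^{-N\Theta(1)-N_0(V+2\gamma)}$ on $J$. By Lemma \ref{airy}(b), this is at most $G_N$ if $\delta$ is small enough. So $G_N+D_N$ is a probability density.

Moreover, $D_N$ is holomorphic in $N$. For the complex $N$ of Lemma \ref{airy}(a), the bounds $V(v)\ge|v|-C$ and $k\asymp N_0$ give
\begin{equation}\label{Dmom}
\int|v|^{2k}|D_N(v)|\dif v\le C^k .
\end{equation}

\emph{Step 2: the estimator.} Split $[(1-\delta/2)a\ell,2b\ell]$ into a bounded number of intervals $I_i$ of length at most $\delta a\ell/4$. Let $\chi_i$ be the convolution of $\1_{I_i}$ with $2k+1$ equal centered uniform densities whose widths add up to $\delta a\ell/2$. Then $|\chi_i^{(j)}|\le(Ck/\ell)^j$ for $j\le2k$. Also $\sum_i\chi_i\le1$, with equality on $[(1-\delta/4)a\ell,3b\ell/2]$. For the $i$th piece take $N_0=N(\max I_i+\delta a\ell)$. Step 1 then applies to $N=N(x)$ for every $x$ in the support of $\chi_i$.

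Given $x$, select $i$ with probability $\chi_i(x)$, draw $v$ from $G_{N(x)}+D_{N(x)}$, and put $\eta=\alpha x-N_0v/u_0$. If no $i$ is selected, put $\eta=x$.

\emph{Step 3: the error.} By \eqref{v}, Lemma \ref{signed}, \eqref{tailf} and \eqref{crude}, the terms $G_{N(x)}$ produce the law $N(n,\rho n)$ up to $e^{-c\ell}$ in total variation. Put $B=N_0/(\alpha u_0)$ and $E(x,v)=\chi_i(x)f_n(x)D_{N(x)}(v)$. The term $D_{N(x)}$ of the $i$th piece contributes a signed measure of total variation
\[
\int\Big|\int E(x+Bv,v)\dif v\Big|\dif x\le\frac{B^{2k}}{(2k)!}\iint|v|^{2k}\,|\partial_x^{2k}E(x,v)|\,\dif x\,\dif v .
\]
Here we used Taylor's formula in the first argument. The terms of order $j<2k$ vanish because $\int v^jE(x,v)\dif v=0$ for all $x$.

Apply Cauchy's formula to $f_n(x)D_{N(x)}(v)$ on circles of radius $R=\sqrt{k\ell}\asymp\eps^{3/2}\ell$ centered in the support of $\chi_i$. On these circles $N_0/2\le\Re N\le N_0$ and $\Im N=O(\eps^{3/2}N_0)$. By \eqref{cplx} and \eqref{Dmom},
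\[
\int_{\operatorname{supp}\chi_i}\int|v|^{2k}\,\big|\partial_x^j\big(f_nD_{N(x)}\big)\big|\,\dif v\,\dif x\le C^kj!\,R^{-j}.
\]
By Leibniz's rule, the total variation is at most
\[
C^k(B/R)^{2k}\sum_j\frac{(CkR/\ell)^j}{j!}\le C^k(B/R)^{2k}.
\]
Finally $B^2/R^2\asymp k/(\eps^2\ell)\asymp\eps$, and $e^{-c\ell}\le\eps^k$ because $k\log(1/\eps)=o(\ell)$.
\end{proof}

Above $\lambda_*$, a squared polynomial can detect the first negative arch of $g_x$.

\begin{lem}\label{low3}
Fix $\lambda>\lambda_*$ and $\delta\in(0,\frac13]$. There are integers $k\sim\lambda(1+\delta)N(a\ell)$ such that $r_\ell\ge\big(c\,\eps/\log(1/\eps)\big)^k$ for large $\ell$.
\end{lem}

\begin{proof}
Let $n=a\ell$ and $N_0=(1+\delta)N(n)$. Then $N_0/2\le N(x)\le N_0$ whenever $|x/n-1|\le\delta$.

\emph{Step 1: a polynomial.} For $1\le j\le\lambda N_0$ choose $v_j\in[v_-,v_+]$ with $\mu_\lambda([v_-,v_j])=j/N_0$. Put $p_1(v)=e^{-N_0c_\lambda/2}\prod_j(v-v_j)$.

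The distribution functions of $N_0\mu_\lambda$ and of the counting measure of the $v_j$ differ by at most $1$. On $[v_-,v_+]$, the function $v'\mapsto\log\max(|v-v'|,N_0^{-2})$ has supremum norm and variation $O(\log(N_0(2+|v|)))$. Since $\mu_\lambda$ has a bounded density, this truncation of the logarithm changes its integral against $N_0\mu_\lambda$ by $O(1)$. Hence
\begin{equation}\label{p1}
p_1(v)^2e^{-N_0V(v)}\le\big(N_0(2+|v|)\big)^Ce^{N_0U_\lambda(v)},\qquad v\in\R .
\end{equation}
For the same reason, $p_1^2e^{-N_0V}\ge N_0^{-C}$ at all points of $[v_-,v_+]$ at distance at least $N_0^{-2}$ from the $v_j$.

By Lemma \ref{crit}, the interval $N_0^{-2/3}[-3,-\frac52]$ lies in $[v_-,v_+]$. There are only $O(N_0)$ points $v_j$. So the middle third of this interval contains a point $v_*$ at distance at least $2N_0^{-2}$ from all of them. Put $s_0=N_0^{-2/3}/6$. Fix $B\ge2$ such that $U_\lambda(v)\le-|v|/2$ when $|v-v_*|\ge B$. With $\mathsf T_d$ the Chebyshev polynomial of degree $d=\lfloor N_0^{5/6}\rfloor$, let
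\[
p_2(v)=\mathsf T_d\Big(1+\frac{s_0^2-(v-v_*)^2}{B^2}\Big).
\]
Then $p_2\ge\exp(cN_0^{1/6})$ for $|v-v_*|\le N_0^{-2}$. Also $|p_2|\le1$ for $s_0\le|v-v_*|\le B$, and $|p_2|\le(C|v|)^{2d}$ for $|v-v_*|\ge B$.

Let $p=p_1p_2$ and $k=\deg p\sim\lambda N_0$. The absolute values of the coefficients of $p^2$ add up to at most $C^k$. Use Lemma \ref{airy}(c) for $|v-v_*|\le s_0$, and Lemma \ref{airy}(a) with \eqref{p1} elsewhere. For $N_0/2\le N\le N_0$ we obtain
\begin{equation}\label{neg}
\int p^2\,\mathcal G_N\,\dif v\le-N_0^{-C}\exp(cN_0^{1/6})+N_0^C\le-1 .
\end{equation}

\emph{Step 2: testing.} Let $\Pi=(n/x)^{2k}p(v)^2$, with $v$ given by \eqref{v}. By \eqref{neg}, the range $|x/n-1|\le\delta$ contributes at most $-C^{-k}$ to $\langle\Pi\rangle$.

For every $x>0$ and $j\le2k$, Cauchy's estimate for \eqref{LapG} on the circle $|\zeta-1|=1$ gives
\[
\Big|\int v^jG_{N(x)}\dif v\Big|\le Cj!\,N_0^{-j}e^{CN(x)}\le C^ke^{Ckx/n}.
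\]
Also $(n/x)^{2k}\le e^{2kn/x}$ and $k=o(\ell)$. So by \eqref{tailf} the other values of $x$ contribute $O(e^{-c\ell})$. Hence $\langle\Pi\rangle\le-C^{-k}$.

By \eqref{sz},
\[
\frac nx\,v=\frac{u_0\sqrt n}{N_0}\Big((\alpha-1)\sqrt n+s-z+\frac{sz}{\sqrt n}\Big).
\]
Thus $\Pi$ is a nonnegative polynomial $\sum\pi_{ij}z^is^j$ of degree at most $2k$ in each variable. Since $k\asymp\eps^3\ell$, we have $u_0\sqrt n/N_0\asymp(\eps k)^{-1/2}$ and $|\alpha-1|\sqrt n\le\sqrt k$. Take $L^2=16k\log(1/\eps)$, which is at most $n$. Then
\[
\sum|\pi_{ij}|L^{i+j}\le\Big(\frac{CL^2}{\eps k}\Big)^k\le\Big(\frac{C\log(1/\eps)}\eps\Big)^k .
\]
Lemma \ref{test}(b) now gives $r_\ell+\eps^{2k}\ge\big(c\,\eps/\log(1/\eps)\big)^k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We apply Lemma \ref{red}. The two reduced models have $\rho=1+\eps_\pm$, where
\[
\eps_\pm=\kappa\ell_\pm/T-1=\eps+O(m/T),\qquad \eps_+>0 .
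\]

For (i) and (ii) take $m=\log^2T$. Then $e^{-cm}$ is smaller than any power of $T$, and $a\eps_\pm^3\ell_\pm/9$ has the same limit as $a\eps^3T/18$. The lower bounds follow from Lemma \ref{low}. The upper bounds follow from Lemma \ref{up} when $\eps_-\ge\ell_-^{-1/2}$, and from the second assertion of Lemma \ref{eff} otherwise.

For (iii) take $m=\eps^2T$, so that $\eps_\pm\sim\eps$ and $\ell_\pm\sim T/2$. Letting $\lambda\to\lambda_*$ and $\delta\to0$ in Lemmas \ref{up3} and \ref{low3}, we get
\[
\log r_{\ell_\pm}(1+\eps_\pm)\sim-\frac{\pi^2}{48}\cdot\frac{a\eps^3T}{36}\,\log\frac1\eps .
\]
Since $\eps^3T\log(1/\eps)=o(m)$, the terms $Ce^{-cm}$ are negligible. This proves (iii).
\end{proof}

\end{document}
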